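# Intrinsic Expected Run–Times of Probabilistic Programs with Demonic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the expected run–time of a probabilistic program is forced by its input–output behavior. We use the cost model of the ert calculus, with binary demonic choice and arbitrary discrete sampling at unit cost, and consider programs that terminate almost surely under every scheduler. Every such program has an equivalent one whose expected run–time is optimal up to a constant factor. If the outputs are positive integers, the optimum is at most linear in the worst–case expected output. Our main result determines the optimum for a weak random source, which lets the demon choose any distribution on $k$–bit strings of min–entropy at least $h$: it is $\Theta(k+h^2)$ for integers $0\le h<k$. As a consequence, an infinite expected run–time can be unavoidable even if the demon can at most double probabilities. We also obtain that the middle hypersimplex in $\mathbb R^n$, for $n$ a power of two, has depth $\Theta(\log^2 n)$ when built from Minkowski sums and pairwise convex hulls.

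## 1 Introduction

A program that terminates with probability one may still need infinite expected time to do so. Kaminski, Katoen, Matheja and Olmedo [10] designed their transformer ert to detect this, and they give two examples. One is the symmetric random walk. The other is a loop that doubles $x$ a geometrically distributed number of times, followed by a loop that counts $x$ down. Both examples are elaborate ways of executing $x:=0$.

This is no accident. The language of [10] samples from a discrete distribution in one unit of time, and it places no restriction on these distributions. A terminating program without demonic choice can therefore be replaced by a single assignment. The language also has a binary demonic choice, however, which cannot be absorbed into an assignment. We therefore ask: *how far can the expected run–time be reduced by passing to an equivalent program, and when is an infinite expected run–time unavoidable?*

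One may expect the answer to reflect how much the demon can influence the result. A demon that dictates $k$ output bits needs $k$ binary choices, for instance. Consider, however, the programs

$$
\begin{aligned}
C_1:&\quad k:=1;\ \texttt{while}\ (\tfrac13\langle\mathsf{true}\rangle+\tfrac23\langle\mathsf{false}\rangle)\ \{k:=2k\}\\
\mathit{Src}(k,h):&\quad \text{the demon picks } S\subseteq\{0,1\}^k \text{ with } |S|=2^h;\ \ y:\approx \mathtt{Unif}(S).
\end{aligned}
$$

The second is the standard *weak random source* [3]. Mixtures of its output distributions are exactly the distributions that give every string probability at most $2^{-h}$. After $C_1$, the variable $k$ has finite expectation. Hence $C_1;\mathit{Src}(k,0)$, where the demon has full control, can be implemented in finite expected time. So can $C_1;\mathit{Src}(k,k)$, where it has none. Between them lies $C_1;\mathit{Src}(k,k-1)$, where the demon can at most double the probability of any event. We prove that *every* program equivalent to it has infinite expected run–time. The time is needed to keep the demon within its bounds.

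Our results concern `halt`–free programs that terminate almost surely under every scheduler.

- Every such program has an equivalent one that is fastest up to a constant factor (Theorem 1).
- If the outputs are positive integers, this fastest program runs in time linear in the worst–case expected output. No sublinear moment of the output guarantees a finite run–time (Theorems 2 and 3).
- The optimal expected run–time of $\mathit{Src}(k,h)$ is $\Theta(k+h^2)$ for integers $0\le h<k$ (Theorem 4). For $h=k-1$ and permitted error $0<\varepsilon\le 1/4$ it is $\Theta(\min\{k,\log(1/\varepsilon)\}^2)$ (Theorem 6).
- If $k$ is drawn at random, $\mathit{Src}(k,k-1)$ can be implemented in finite expected time iff $k$ has a finite *second* moment (Theorem 7).

The general upper bounds use unrestricted, possibly non–computable, distribution expressions. The lower bounds remain valid under any restriction of the expressions. The main contribution is the quadratic lower bound.

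**Related work.** The view of a demonic probabilistic program as a convex set of distributions is developed by McIver and Morgan [13]. Kaminski and Katoen [9] and Majumdar and Sathiyanarayana [12] study how hard it is to decide whether a *given* program has finite expected run–time. Knuth and Yao [11] minimize the expected number of coin flips over all samplers of one distribution. We minimize over all implementations of a set of distributions, and coin flips are free. Public–coin protocols in which a prover helps to sample from a set appear in Goldreich, Vadhan and Wigderson [6]. Our demon plays the part of such a prover.

The closest earlier results concern formulas and polytopes. Shamir and Snir [14] prove a $\log^2 n$ depth bound for monotone formulas computing elementary symmetric polynomials. Hrubeš and Yehudayoff [8] prove the corresponding size bound for homogeneous multilinear formulas. In these models a product splits the variables into disjoint sets. The branches of a probabilistic choice may instead overlap with arbitrary real weights, so this decomposition is not available to us.

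Valerdi [15] studies the depth of polytopes under Minkowski sums and pairwise convex hulls. He bounds it from below by the logarithm of the clique number of the polytope's graph, a result he credits to Santos. Bakaev, Brunck and Yehudayoff [2] show that the logarithmic bound for simplices survives approximation. Our Theorem 3 adapts the clique argument to expected time. For the hypersimplex, which underlies $\mathit{Src}(k,k-1)$, cliques give only $\Omega(\log n)$. To the best of our knowledge the tight bound $\Theta(\log^2 n)$ is new even for depth. Its proof uses a variant of an inequality of Halász [7] in the form given by Ferber, Jain and Zhao [4].

**Organization of the paper.** Section 2 fixes the language and its operational model. Section 3 defines the intrinsic cost of a program and relates it to ert. Section 4 gives the general speed–up theorem. Section 5 treats weak random sources. Section 6 discusses two case studies, and Section 7 concludes. Two auxiliary proofs are given in the appendix. All logarithms are binary.

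## 2 Programs and Their Choice Trees

We use the `halt`–free part of the language of [10]:

$$
C ::= \texttt{empty}\mid\texttt{skip}\mid x:\approx\mu\mid C;C\mid\{C\}\,\Box\,\{C\}\mid\texttt{if}\,(\xi)\,\{C\}\,\texttt{else}\,\{C\}\mid\texttt{while}\,(\xi)\,\{C\}.
$$

Assignments, guard evaluations and `skip` take one unit of time, and nothing else takes time. The set of values is countably infinite, so a value can encode a string or a tuple. Every map from states to discrete distributions may be used as an expression $\mu$ or $\xi$. A program has an input variable and an output variable $y$, and all other variables start at $0$.

We write $\mathsf{ert}_C(\sigma)$ for the value of $\mathsf{ert}[C](\mathbf 0)$ on input $\sigma$. By [10, Thm. 2], this is the supremum over all schedulers of the expected run–time, and it is infinite if some scheduler diverges with positive probability. We call $C$ *terminating* if it terminates with probability one on every input under every scheduler. We call it *positively almost–surely terminating* (PAST) if $\mathsf{ert}_C(\sigma)<\infty$ for all $\sigma$.

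**Definition 1 (Choice trees).** A *choice tree* is a countable rooted tree with three kinds of nodes. A *leaf* is labeled with an outcome. A *demonic node* has two children. A *chance node* has countably many children, carrying positive probabilities of sum $1$. A *strategy* selects a child of every demonic node. We require that every strategy reaches a leaf with probability one.

For a strategy $s$, let $q_s$ be the distribution of the outcome and $d_s$ the expected number of demonic nodes visited. For a function $f$ from outcomes to $[0,1]$, put

$$
\mathrm{val}_T(f)=\sup_s\sum_x q_s(x)f(x),\qquad \mathrm{cost}(T)=\sup_s d_s .
$$

Unfolding the operational Markov decision process of a terminating program $C$ on input $\sigma$ gives a choice tree $T(C,\sigma)$. Its strategies correspond to the schedulers, and its outcomes are the final values of $y$. A choice among at most $2^t$ options is always implemented by $t$ binary choices.

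**Definition 2 (Equivalence).** Choice trees $T,T'$ are *$\varepsilon$–close* if $|\mathrm{val}_T(f)-\mathrm{val}_{T'}(f)|\le\varepsilon$ for all $f$. They are *equivalent* if they are $0$–close. Terminating programs $C,D$ are equivalent if $T(C,\sigma)$ and $T(D,\sigma)$ are equivalent for every $\sigma$.

The demonic weakest pre–expectation of $f$ is $1-\mathrm{val}(1-f)$. So this is the usual equivalence of [13], with only $y$ observed.

## 3 A Measure of Intrinsic Run–Time

**Definition 3 (Intrinsic cost).** Let $\tau_\varepsilon(T)$ be the infimum of $\mathrm{cost}(T')$ over all $T'$ that are $\varepsilon$–close to $T$. We write $\tau=\tau_0$ and $\tau_C(\sigma)=\tau(T(C,\sigma))$.

The operator $\Box$ itself consumes no time. Nevertheless, $\tau$ captures the best achievable ert.

**Theorem 1 (Optimal programs).** *Let $C$ be terminating.*

1. *For every $D$ equivalent to $C$ there is a constant $c$ with $\tau_C(\sigma)\le c\,(1+\mathsf{ert}_D(\sigma))$ for all $\sigma$.*
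2. *Some $C^*$ equivalent to $C$ satisfies $\mathsf{ert}_{C^*}(\sigma)\le 3\tau_C(\sigma)+6$ for all $\sigma$.*

*In particular, $C$ has a PAST equivalent iff $\tau_C$ is finite everywhere.*

*Proof.* Let $c$ be the number of occurrences of $\Box$ in $D$. Control moves backwards only through a loop guard. Hence a run with $t$ guard evaluations makes at most $c(t+1)$ choices, which proves (1).

For (2), choose for each $\sigma$ a tree $T_\sigma$ equivalent to $T(C,\sigma)$ of cost at most $\tau_C(\sigma)+1$, and encode the nodes of these trees as values. Let $\mathrm{next}(u)$ be the distribution of the first non–chance node met from $u$, which may be $u$ itself. Let $C^*$ be

$$
\begin{aligned}
&v:\approx\mathrm{next}(\text{root of }T_\sigma);\\
&\texttt{while}\ (v\text{ is demonic})\ \{\ \{b:=0\}\,\Box\,\{b:=1\};\ v:\approx\mathrm{next}(\mathrm{child}_b(v))\ \};\\
&y:=\mathrm{label}(v).
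\end{aligned}
$$

Its schedulers correspond to the strategies of $T_\sigma$, and a run with $t$ choices takes time $3t+3$. ∎

The same proof relates $\tau_\varepsilon$ to the run–times of $\varepsilon$–close programs. We next collect three tools for lower bounds. We write $1_S$ for the indicator function of a set $S$.

**Lemma 1 (Basic properties).** *Let $T$ be a choice tree.*

1. *For every set $S$ of outcomes, some strategy has $q_s(S)=\mathrm{val}_T(1_S)$.*
2. *If $S,S'$ are disjoint and both have value at least $1-\varepsilon$, then $\mathrm{cost}(T)\ge1-2\varepsilon$.*

*Proof.* The strategies form a compact product space. The map $s\mapsto q_s(S)$ is a sum, over leaves, of non–negative continuous functions, so it is lower semicontinuous. The same holds for the complement of $S$. Hence the map is continuous, which gives (1).

The runs that meet no demonic node are common to all strategies. They have mass at most $\varepsilon$ outside $S$ and at most $\varepsilon$ outside $S'$. Their total mass is thus at most $2\varepsilon$, which gives (2). ∎

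**Lemma 2 (Counting).** *Let $(s_w)_{w\in\mathcal F}$ be a finite family of strategies. Assign to every leaf $\pi$ a set $W_\pi\subseteq\mathcal F$ with $|W_\pi|\le2^{-D}|\mathcal F|$. Draw $w$ uniformly and run $s_w$. If the leaf $\pi$ reached satisfies $w\in W_\pi$ with probability at least $1/4$, then the average of $d_{s_w}$ is at least $(D-3)/8$.*

*Proof.* Assume $D\ge3$. Draw a child of every chance node in advance, independently of $w$. Given these draws, at most $2^{D-3}$ leaves can be reached with at most $D-3$ choices. So the event that $w\in W_\pi$ and at most $D-3$ choices are made has probability at most $1/8$. With probability at least $1/8$, therefore, more than $D-3$ choices are made. ∎

**Definition 4 (Hardness).** A tree $T$ is *$d$–hard* if there is a finite non–empty family $\mathcal F$ of outcome sets of value $1$ with the following property. In every tree equivalent to $T$, any strategies $s_S$ with $q_{s_S}(S)=1$ for $S\in\mathcal F$ have average $d_{s_S}$ at least $d$.

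By Lemma 1, a $d$–hard tree has $\tau\ge d$. Hardness also adds up over probabilistic choices.

**Lemma 3 (Additivity).** *Let $T$ select the tree $T_j$ with probability $p_j>0$, for $j=1,2,\dots$. If the $T_j$ have pairwise disjoint outcome sets and $T_j$ is $d_j$–hard, then $\tau(T)\ge\sum_jp_jd_j$.*

*Proof.* By conditioning on the outcome set; see Appendix A.1. ∎

## 4 Speeding Up Programs

Our first bound does not depend on the run–time of the original program. The idea is to let the demon disclose its output distribution in stages, while the program tries to finish with the part disclosed so far.

**Theorem 2 (Speed–up).** *Let the outcomes of $T$ be positive integers, and let $K=\sup_s\sum_x x\,q_s(x)$. Then $\tau(T)\le95K$.*

*Proof.* Assume $K<\infty$. Let $B_i=\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$, and consider a distribution $q=q_s$. Let $u_i$ be the least of the numbers $1,2^{-1},\dots,2^{-2i}$ that is at least $q(B_i)$. Then $u_i\le2q(B_i)+4^{-i}$.

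For $x\in B_i$ and $j\ge i$, let $q^j(x)$ be $q(x)$ rounded down to a multiple of $u_i2^{-i}4^{i-j}$. For $j<i$, put $q^j(x)=0$. Then $0=q^{-1}\le q^0\le q^1\le\dots\le q$. The missing mass $R_j=1-\sum_xq^j(x)$ is at most $\sum_{i\le j}u_i4^{i-j}+\sum_{i>j}q(B_i)$. Hence

$$
\sum_{j\ge0}2^jR_j\ \le\ \sum_{i\ge 0}2^i\bigl(2u_i+q(B_i)\bigr)\ \le\ 5K+4\ \le\ 9K. \tag{1}
$$

Call $(u_0,q^0,\dots,u_j,q^j)$ the *$j$–record* of $q$. We count the ways of extending a $(j-1)$–record to a $j$–record.

- There are $2j+1$ options for $u_j$.
- There are four options for each $q^j(x)$ with $x<2^j$.
- On $B_j$, the values of $q^j$ are given by $2^j$ non–negative integers of sum at most $2^j$. This leaves at most $4^{2^j}$ options.

An extension can thus be selected with $5\cdot2^j$ binary choices.

We now define a tree $T'$. In stage $j=0,1,\dots$, the demon extends the current record to the $j$–record of some $q_s$. The tree then outputs $x$ with probability $(q^j(x)-q^{j-1}(x))/R_{j-1}$, and otherwise enters the next stage.

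A strategy of $T'$ determines one sequence of records, and it reaches stage $j$ with probability $R_{j-1}$. Every finite part of this sequence stems from some $q_s$, so the sequence obeys (1). The strategy therefore terminates almost surely. It makes at most $5\sum_j2^jR_{j-1}\le5(1+18K)\le95K$ choices in expectation.

Its output distribution is $\lim_jq^j$, and each $q^j$ lies below some $q_s$. This shows $\mathrm{val}_{T'}\le\mathrm{val}_T$. Conversely, the strategy that always follows one fixed $q_s$ outputs $q_s$. ∎

In particular, a terminating program with $n$ possible outputs has an equivalent program with expected run–time $O(n)$. Neither statement can be improved.

**Theorem 3 (Optimality of the speed–up).**

1. *For all large $n$, some choice tree with $2n$ outcomes is $(n/100)$–hard.*
2. *Let $g\ge0$ be non–decreasing with $g(x)/x\to0$. Some terminating program with positive integer outputs satisfies $\sup_s\sum_xg(x)q_s(x)<\infty$ and has no PAST equivalent.*

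*Proof.* See Appendix A.2. ∎

## 5 Intrinsic Run–Time of Weak Random Sources

We identify $\mathit{Src}(k,h)$ with its choice tree. Its value on $f$ is the mean of the $2^h$ largest values of $f$ on $\{0,1\}^k$.

**Theorem 4 (Weak sources).** *For integers $0\le h<k$ we have $\tau(\mathit{Src}(k,h))=\Theta(k+h^2)$, with absolute constants.*

Section 5.1 proves the upper bound and Section 5.2 the lower bound. Section 5.3 treats approximate implementations.

### 5.1 Upper Bound by Halving

For a finite set $B$ and $1\le a\le|B|$, let $\mathit{Halve}(B,a)$ be the following divide–and–conquer program:

$$
\begin{aligned}
&\texttt{while}\ (|B|>1)\ \{\\
&\qquad\text{split $B$ into $B_0,B_1$ whose sizes differ by at most one};\\
&\qquad\text{the demon picks integers $a_0+a_1=a$ with $0\le a_i\le|B_i|$};\\
&\qquad i:\approx\tfrac{a_0}{a}\langle0\rangle+\tfrac{a_1}{a}\langle1\rangle;\ \ (B,a):=(B_i,a_i)\\
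&\};\ y:=\text{the element of }B.
\end{aligned}
$$

By induction on $|B|$, its strategies produce exactly the uniform distributions on the $a$–element subsets of $B$. Every run makes at most $\lceil\log|B|\rceil\lceil\log(a+1)\rceil$ choices. In particular, $\mathit{Src}(k,k-1)$ can be implemented with $k^2$ choices.

For smaller $h$ we first hash modulo a prime, as in [5]. Read strings as integers below $2^k$, and put $t=k4^h$. For a set $S$ of size $2^h$, the product of the pairwise distances is less than $2^t$. So one of the first $t$ primes does not divide this product, and reduction modulo that prime is injective on $S$. The first $t$ primes are at most $(t+1)^2$.

The demon picks one of these primes $p$ such that the set $B$ of residues of strings modulo $p$ has at least $2^h$ elements. The program runs $\mathit{Halve}(B,2^h)$, and the demon then names a string with the resulting residue. The strategies again produce exactly the uniform distributions on sets of $2^h$ strings. The number of choices is $O((h+1)(h+\log k+1))+k=O(k+h^2)$.

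### 5.2 Lower Bound by Linear Equations

We prove a statement that tolerates small errors. Let $[n]=\{1,\dots,n\}$, and call a subset of size $n/2$ a *half–set*.

**Theorem 5 (Quadratic lower bound).** *Let $n$ be even and sufficiently large, and let $\varepsilon=n^{-12}$. Let $T$ be a choice tree with $q_s(x)\le2/n+\varepsilon$ for all strategies $s$ and all $x\in[n]$. Suppose that for every half–set $S$ we are given a strategy $s_S$ with $q_{s_S}(S)\ge1-\varepsilon$. Then the average of $d_{s_S}$ is at least $(\log n)^2/600$.*

Intuitively, a strategy that aims at $S$ must keep a linear equation in $1_S$ true at every step. A typical run meets $\Omega(\log n)$ independent equations, and each of them reveals $\Omega(\log n)$ bits about $S$.

**The matrix of a run.** For a node $u$ and $x\in[n]$, let $c_u(x)$ be the supremum over all strategies of the probability of outputting $x$ from $u$. At a demonic node, $c_u$ dominates the vectors of the children. At a chance node it is their weighted average.

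We define vectors $m_u\in\mathbb R^n$ from the root down. All entries at the root are $2/n+\varepsilon$. A child $u'$ of a demonic node $u$ gets $m_{u'}=m_u$. A child $u'$ of a chance node $u$ gets $m_{u'}=m_u+c_{u'}-c_u$. By induction $m_u\ge c_u\ge0$. At a chance node, $m_u$ is the weighted average of the vectors of the children.

Next, simulate every chance node by fair coin flips [11], copying subtrees as needed. A new node gets the conditional expectation of the vector of the child being selected. The strategies $s_S$ act on the copies as on the originals. This changes neither $q_{s_S}$ nor $d_{s_S}$, and no other strategies are used below.

A run with $N$ flips yields non–negative vectors $m_0,\dots,m_N$, where $m_t$ is the vector after $t$ flips. They have three properties.

- Under each $s_S$, the vector $m_{t+1}$ takes one of two values with midpoint $m_t$, each with probability $1/2$. Thus $(m_t)$, held constant after time $N$, is a martingale.
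- If the outcome $X$ lies in $[n]$, then $m_N(X)\ge1$.
- The matrix $M$ with rows $m_0,\dots,m_N$ is determined by the leaf reached.

We write $m_t(S)=\sum_{x\in S}m_t(x)$. A run is *bounded* if $m_t([n])\le n$ for all $t$.

**Lemma 4 (Equations).** *Under $s_S$, with probability at least $1-4/n$, the run is bounded and $|m_t(S)-1|\le n^{-10}$ for all $t$.*

*Proof.* We use Ville's inequality: a non–negative martingale that starts at $a$ ever exceeds $b$ with probability at most $a/b$. Since $m_0([n])\le3$, the run is unbounded with probability at most $3/n$.

Let $Y_t$ be the conditional probability of $X\notin S$ after $t$ flips. Fatou's lemma gives $m_t(S)\ge1-Y_t$. So the martingale $Q_t=m_t(S)-1+2Y_t$ satisfies $Q_t\ge|m_t(S)-1|$. It starts at $Q_0\le n\varepsilon/2+2\varepsilon\le n^{-11}$. Hence it exceeds $n^{-10}$ with probability at most $1/n$. ∎

Put $\gamma=n^{-8}$. For $A\subseteq[n]$, let $\rho(A)$ be the least rank of a matrix that differs by at most $\gamma$ in every entry from the columns of $M$ indexed by $A$. Adding an element to $A$ raises $\rho(A)$ by at most one.

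The next lemma is the core of the proof. It says that each new dimension can at most double the chance of singling out an outcome. Square brackets denote indicators of events.

**Lemma 5 (Rank).** *For every $A\subseteq[n]$, under every $s_S$,*

$$
\mathbb E\bigl(16^{-\rho(A)}\cdot[X\in A]\cdot[\text{the run is bounded}]\bigr)\le4/n .
$$

*Proof.* Assume $A\neq\emptyset$. Let $w_t$ be the restriction of $m_t$ to $A$, and let $\delta=n^{-2}$. Along the run we maintain a subspace $L\subseteq\mathbb R^A$ of dimension $r+1$ and a linear functional $\varphi$ such that

$$
2^{-r}\max w\ \le\ \varphi(w)+\mathrm{dist}(w,L)\qquad\text{for all }w\in\mathbb R^A_{\ge0}. \tag{2}
$$

Here dist is the Euclidean distance. Initially, $L$ consists of the constant vectors and $\varphi$ is the mean, so (2) holds with $r=0$.

*Extension step.* Let $v$ be a unit vector orthogonal to $L$, and let $L'=L+\mathbb Rv$. We claim that (2) holds for $L'$ and $\varphi+\kappa\langle v,\cdot\rangle$, for some $\kappa\in[-1,1]$. The argument follows the proof of the Hahn–Banach theorem. For $w\ge0$, put

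$$
e(w)=2^{-r-1}\max w-\varphi(w)-\mathrm{dist}(w,L').
$$

This function is positively homogeneous, and we need $e(w)\le\kappa\langle v,w\rangle$. By (2),

$$
e(w)\le\mathrm{dist}(w,L)-\mathrm{dist}(w,L')\le|\langle v,w\rangle|. \tag{3}
$$

Let $w,w'\ge0$ with $\langle v,w\rangle=1$ and $\langle v,w'\rangle=-1$. Non–negativity gives $\max w+\max w'\le2\max(w+w')$. Also, $w+w'$ is orthogonal to $v$, so it has the same distance from $L$ as from $L'$. Applying (2) to $w+w'$ yields

$$
2^{-r-1}(\max w+\max w')\le\varphi(w)+\varphi(w')+\mathrm{dist}(w,L')+\mathrm{dist}(w',L').
$$

That is, $e(w)+e(w')\le0$. Let $\kappa$ be the supremum of $-1$ and of all $e(w)$ with $w\ge0$ and $\langle v,w\rangle=1$. By (3), $\kappa\le1$. By the last inequality and (3), $e(w')\le-\kappa$ whenever $\langle v,w'\rangle=-1$. The case $\langle v,w\rangle=0$ is covered by (3). This proves the claim.

*A supermartingale.* We keep $\mathrm{dist}(w_t,L)\le\delta$ at all times. Suppose that, before a flip, one of the two possible values of $w_{t+1}$ is farther than $\delta$ from $L$. We then perform an *update*: by one or two extension steps, we enlarge $L$ to contain both values. Each step raises $\varphi(w_t)$ by at most $|\langle v,w_t\rangle|\le\mathrm{dist}(w_t,L)\le\delta$. Hence

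$$
G_t=\varphi(w_t)+\delta\,(n-r)
$$

does not increase in updates, and flips preserve its expectation. Since $r\le n-1$, (2) gives $G_t\ge2^{-r}\max w_t\ge0$. Moreover $G_0=2/n+\varepsilon+1/n\le4/n$. Let $U<n$ be the number of updates, so that $r\le2U$ at the end of the run. Fatou's lemma yields

$$
\mathbb E\bigl(4^{-U}[X\in A]\bigr)\le4/n .
$$

*Updates and rank.* It remains to show that $U\le2\rho(A)$ on bounded runs. Assume $U\ge1$. From each update take a vector $z\in\{w_{t+1},\,2w_t-w_{t+1}\}$ that was farther than $\delta$ from $L$. Let $Z$ be the matrix with these $U$ rows. Each row is farther than $\delta$ from the span of the earlier ones. So the product of the $U$ singular values of $Z$ exceeds $\delta^U$.

The rows have norm at most $3n$, so all singular values are at most $3n^2$. Furthermore, $Z$ is entrywise within $3\gamma$ of a matrix of rank at most $\rho(A)$. So all but $\rho(A)$ singular values are at most $3\gamma n$. If $\rho(A)\le U/2$, their product would be at most $(9\gamma n^3)^{U/2}$. For $n\ge9$ this is at most $\delta^U$, a contradiction. ∎

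We now bound the number of approximate solutions of the equations. The next lemma is a version of [4, Thm. 1.11] for approximate rank, and its use of Hölder's inequality is taken from there.

**Lemma 6 (Anti–concentration).** *Let $M$ be a real matrix with $n$ columns, and let $A_1,\dots,A_\ell$ partition $[n]$, with empty parts allowed. For every vector $b$, the set $W$ of all $\xi\in\{0,1\}^n$ with $\|M\xi-b\|_\infty\le\gamma/(2n)$ satisfies*

$$
|W|\le2^{n+1}\bigl(3/\sqrt\ell\bigr)^{(\rho(A_1)+\dots+\rho(A_\ell))/\ell}.
$$

*Proof.* Choose a basis $u_1,\dots,u_d$ of the row space, consisting of rows of $M$, that spans the largest volume. By Cramer's rule, every row is a combination of the $u_i$ with coefficients in $[-1,1]$ (a barycentric spanner [1]). Let $\theta=(\sqrt n/\gamma)\sum_ig_iu_i$ with independent standard normal variables $g_i$. Since $d\le n$, for every $z\in\mathbb R^n$ we have

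$$
\|Mz\|_\infty^2/\gamma^2\ \le\ \mathrm{Var}\langle\theta,z\rangle\ \le\ n^2\|Mz\|_\infty^2/\gamma^2. \tag{4}
$$

Fix $\xi_0\in W$. The number $\mathbb E\,e^{\mathrm i\langle\theta,\xi-\xi_0\rangle}$ is positive for every $\xi$. By (4), it is at least $e^{-1/2}>1/2$ for $\xi\in W$. Averaging over $\xi\in\{0,1\}^n$ and applying Hölder's inequality gives

$$
\frac{|W|}{2^{n+1}}\ \le\ \mathbb E\prod_{x\in[n]}|\cos(\theta_x/2)|\ \le\ \prod_{j=1}^\ell\Bigl(\mathbb E\prod_{x\in A_j}|\cos(\theta_x/2)|^\ell\Bigr)^{1/\ell}. \tag{5}
$$

In $A_j$ we can greedily select $\rho(A_j)$ columns, each at maximum–norm distance greater than $\gamma$ from the span of the earlier ones. Indeed, if the selection stopped earlier, we would obtain an entrywise approximation of rank less than $\rho(A_j)$. By (4), each selected coordinate $\theta_x$ has conditional variance at least $1$ given the earlier ones.

A normal variable of variance at least $1$, reduced modulo $2\pi$, has density at most $1/\sqrt{2\pi}+1/(2\pi)<0.56$, by unimodality. Also,

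$$
\int_{-\pi}^{\pi}\cos^\ell(t/2)\,dt\le\int_{\mathbb R} e^{-\ell t^2/8}\,dt=\sqrt{8\pi/\ell}.
$$

So each selected factor in (5) has conditional expectation at most $3/\sqrt\ell$. We bound the other factors by $1$. The $j$–th expectation in (5) is then at most $(3/\sqrt\ell)^{\rho(A_j)}$. ∎

*Proof of Theorem 5.* Let $\ell=\lceil\sqrt n\rceil$. Let $A$ contain each element of $[n]$ independently with probability $1/\ell$. For a fixed leaf, put $\bar\rho=\mathbb E_A\,\rho(A)$. If the label $X$ of this leaf lies in $[n]$, Jensen's inequality gives

$$
\mathbb E_A\bigl(16^{-\rho(A)}[X\in A]\bigr)=\frac1\ell\,\mathbb E_A\,16^{-\rho(A\cup\{X\})}\ \ge\ \frac{16^{-\bar\rho}}{16\ell}.
$$

Averaging Lemma 5 over $A$ thus shows that, under every $s_S$,

$$
\mathbb E\bigl(16^{-\bar\rho}\cdot[X\in[n]]\cdot[\text{the run is bounded}]\bigr)\le64\ell/n .
$$

Call a leaf *rich* if $\bar\rho\ge(\log n)/16$. By Markov's inequality, a run is bounded, has $X\in[n]$ and ends in a leaf that is not rich with probability at most $64\ell n^{-3/4}=O(n^{-1/4})$.

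For a rich leaf $\pi$, let $W_\pi$ consist of the half–sets $S$ with $|m_t(S)-1|\le n^{-10}$ for all $t$. For the other leaves, let $W_\pi=\emptyset$. By Lemma 4 and the preceding estimate, the run of $s_S$ ends in a leaf with $S\in W_\pi$ with probability $1-o(1)$.

Fix a rich leaf, and color $[n]$ uniformly at random with $\ell$ colors. Every color class is distributed like $A$. Hence some partition has $(\rho(A_1)+\dots+\rho(A_\ell))/\ell\ge(\log n)/16$. Lemma 6 applies, because $n^{-10}\le\gamma/(2n)$. There are at least $2^n/(n+1)$ half–sets, so $W_\pi$ contains a fraction of them that is at most

$$
2(n+1)\bigl(3n^{-1/4}\bigr)^{(\log n)/16}=2^{-D},\qquad\text{where }D=\frac{(\log n)^2}{64}-O(\log n).
$$

Lemma 2 now gives the lower bound $(\log n)^2/512-O(\log n)$. ∎

*Proof of the lower bound in Theorem 4.* Let $T$ be equivalent to $\mathit{Src}(k,h)$. Every string has value $2^{-h}$. By Lemma 1(1), every set $S$ of $2^h$ strings has a strategy with $q_s(S)=1$. We obtain three bounds.

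- Lemma 1(2) gives $\mathrm{cost}(T)\ge1$.
- Let $W_\pi$ consist of the sets $S$ that contain the label of $\pi$. Lemma 2 gives $\mathrm{cost}(T)\ge(k-h-3)/8$.
- Identify $n=2^{h+1}$ of the strings with $[n]$. For large $h$, Theorem 5 gives $\mathrm{cost}(T)\ge h^2/600$.

Since $k+h^2\le(k-h)+2h^2$, these imply $\mathrm{cost}(T)=\Omega(k+h^2)$. ∎

### 5.3 Approximate Implementations

The quadratic cost does not depend on demanding exact equivalence.

**Theorem 6 (Approximation).** *For $k\ge1$ and $0<\varepsilon\le1/4$,*

$$
\tau_\varepsilon(\mathit{Src}(k,k-1))=\Theta\bigl(\min\{k,\log(1/\varepsilon)\}^2\bigr).
$$

*Proof.* Section 5.1 gives the upper bound $k^2$. Alternatively, draw $m=2\lceil\varepsilon^{-2}\rceil$ independent uniform strings, and output the one whose index is selected by $\mathit{Halve}([m],m/2)$. This takes $O(\log^2(1/\varepsilon))$ choices. The mean of the upper half of the values of $f$ under a distribution $P$ is

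$$
\int_0^1\min\{1,\,2P(f>t)\}\,dt .
$$

For each $t$, the empirical frequency of $f>t$ has standard deviation at most $1/(2\sqrt m)$. So the two values differ by at most $1/\sqrt m\le\varepsilon$.

For the lower bound, take an $\varepsilon$–close tree. Put $j=\min\{k,\lfloor\log(1/\varepsilon)/12\rfloor\}$ and $n=2^j$. Replace every $k$–bit outcome by its first $j$ bits, and identify these prefixes with $[n]$. Each prefix has value at most $2/n+\varepsilon$, each half–set has value at least $1-\varepsilon$, and $\varepsilon\le n^{-12}$. For large $j$, Lemma 1(1) and Theorem 5 give cost $\Omega(j^2)$. For bounded $j$, Lemma 1(2) applied to the original outcomes gives cost at least $1/2$. ∎

## 6 Case Studies

We apply the results to positive almost–sure termination and to the depth of polytopes.

### 6.1 An Unavoidable Infinite Run–Time

**Theorem 7 (Second–moment criterion).** *Let $p$ be a distribution on the positive integers. The program $k:\approx p;\ \mathit{Src}(k,k-1)$ has a PAST equivalent iff $\sum_kp(k)\,k^2<\infty$.*

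*Proof.* The program $\mathit{Halve}$ gives $\tau\le\sum_kp(k)k^2$. Conversely, by Theorem 5 the tree $\mathit{Src}(k,k-1)$ is $(k^2/600)$–hard for all large $k$. It is trivially $0$–hard for the other $k$. Outputs for different $k$ have different lengths, so Lemma 3 applies. Hence $\tau=\infty$ if the series diverges. Theorem 1 completes the proof. ∎

*Example 1 (The programs of the introduction).* After $C_1$, we have $k=2^j$ with probability $\frac23\cdot3^{-j}$. Thus $\mathbb E\,k=2$ and $\mathbb E\,k^2=\infty$. The program $C_1;\mathit{Src}(k,0)$ has intrinsic cost at most $2$, and $C_1;\mathit{Src}(k,k)$ has intrinsic cost $0$. The program $C_1;\mathit{Src}(k,k-1)$ has no PAST equivalent, although both of its components are PAST.

It is observed in [10] that PAST is not closed under sequential composition. We see that this remains true when programs are identified up to equivalence. △

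### 6.2 The Depth of the Hypersimplex

We recall the notion of depth from [2,15]. Points have depth $0$. A polytope has depth at most $d+1$ if it is a finite Minkowski sum of sets $\mathrm{conv}(P\cup Q)$, where $P$ and $Q$ have depth at most $d$. Equivalently, depth counts the layers of pairwise maxima needed to compute the support function from linear functions, when non–negative linear combinations are free.

Let $H_n$ be the convex hull of the vectors $1_S$ for all half–sets $S\subseteq[n]$. Its support function is the sum of the $n/2$ largest coordinates.

**Theorem 8 (Hypersimplex).** *For $n=2^k$ with $k\ge1$, the polytope $H_n$ has depth $\Theta(k^2)$.*

*Proof.* To a finite choice tree we associate the convex hull of its distributions $q_s$. A chance node forms a weighted Minkowski sum, and a demonic node forms a pairwise convex hull. So $\mathit{Halve}([n],n/2)$ shows that $\frac2nH_n$, and hence $H_n$, has depth at most $k^2$.

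Conversely, let $\Delta$ be the probability simplex. We show by induction on $d$ that every $P\subseteq\Delta$ of depth at most $d$ is associated with a tree having at most $d$ demonic nodes on every path. A point is given by one chance node.

For the inductive step, write $P=\sum_jR_j$ with $R_j=\mathrm{conv}(P_j\cup Q_j)$. The coordinate sum is constant on $P$, hence on each $R_j$. Let $a_j$ be the coordinatewise minimum of $R_j$. Then $R_j-a_j\subseteq\lambda_j\Delta$ for some $\lambda_j\ge0$. The vector $a=\sum_ja_j$ is the coordinatewise minimum of $P$. So $a\ge0$ and $\sum_xa(x)+\sum_j\lambda_j=1$.

The required tree outputs $x$ with probability $a(x)$. With probability $\lambda_j$, it lets the demon choose between the trees for $(P_j-a_j)/\lambda_j$ and $(Q_j-a_j)/\lambda_j$. These trees exist by induction.

For $P=\frac2nH_n$ the resulting tree is equivalent to $\mathit{Src}(k,k-1)$. Theorem 4 gives $d=\Omega(k^2)$. ∎

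## 7 Conclusion

We have studied the least expected run–time among all programs with a given input–output behavior, assuming almost–sure termination and arbitrary sampling at unit cost. Up to a constant factor, it is the expected number of binary choices that the demon must be granted. We gave a tight general bound in terms of the expected output and determined the order of magnitude for weak random sources. The latter shows that a demon with very little influence can make an infinite expected run–time unavoidable.

We have not determined the leading constant in Theorem 5. We also leave open whether Theorem 7 holds for the weaker notion of PAST in [12], which asks for a finite expected run–time under each scheduler separately.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Let $T'$ be equivalent to $T$, and let $O_j$ be the outcome set of $T_j$. The values of $O_j$ and of its complement show that every strategy of $T'$ ends in $O_j$ with probability exactly $p_j$. Every node $u$ is reached with positive probability by some strategy, and this strategy can be altered freely below $u$. Hence the probability $a_u$ of ending in $O_j$ from $u$ does not depend on the strategy.

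Delete the nodes with $a_u=0$, and multiply the probability of each remaining chance edge $u\to u'$ by $a_{u'}/a_u$. This gives a choice tree $T'_j$. In it, every strategy behaves as it does in $T'$ conditioned on ending in $O_j$. For $f$ vanishing outside $O_j$ we have

$$
p_j\,\mathrm{val}_{T'_j}(f)=\mathrm{val}_{T'}(f)=\mathrm{val}_T(f)=p_j\,\mathrm{val}_{T_j}(f).
$$

So $T'_j$ is equivalent to $T_j$.

Let $\mathcal F_j$ witness the hardness of $T_j$. We may take its members to be subsets of $O_j$. Fix $J$. For each tuple $(S_1,\dots,S_J)\in\mathcal F_1\times\dots\times\mathcal F_J$, the set $S_1\cup\dots\cup S_J\cup\bigcup_{j>J}O_j$ has value $1$. By Lemma 1, some strategy $s$ of $T'$ ends in this set almost surely.

In $T'_j$, for $j\le J$, this strategy ends in $S_j$ almost surely. If $d_s^{(j)}$ is its expected number of choices there, then $d_s\ge\sum_{j\le J}p_jd_s^{(j)}$. For any fixed values of the other coordinates, the average of $d_s^{(j)}$ over $S_j$ is at least $d_j$. Averaging over all tuples gives $\mathrm{cost}(T')\ge\sum_{j\le J}p_jd_j$. Now let $J\to\infty$. ∎

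### A.2 Proof of Theorem 3

*Part 1.* For large $n$ there is a set $\mathcal C\subseteq\{0,1\}^n$ of size $N=2^{\lfloor n/12\rfloor}$ with two properties:

(a) distinct words differ in at least $n/4$ positions;

(b) for distinct words $w,w',w''$ there is a position $i$ with $w''_i\notin\{w_i,w'_i\}$.

Indeed, $N$ independent uniform words violate these conditions with probability at most $N^2e^{-n/8}+N^3(3/4)^n$, which tends to $0$.

Let $S_w=\{(i,w_i):i\in[n]\}$, and let $q_w$ be uniform on $S_w$. In our tree, the demon picks $w\in\mathcal C$ and the outcome is drawn from $q_w$. We show hardness for the family of the sets $S_w$.

Consider any equivalent tree. By the separation theorem, all its distributions $q_s$ lie in the convex hull of the $q_w$. By (b), a point of this hull that is supported in $S_w\cup S_{w'}$ lies on the segment from $q_w$ to $q_{w'}$. Let $s_w$ be strategies that end in $S_w$ almost surely. Then $s_w$ produces $q_w$.

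For a node $u$, let $V_u$ be the set of words $w$ such that $s_w$ reaches $u$ with positive probability. This probability $p_u$ is the same for all $w\in V_u$. Let $q_w^u$ be the output distribution of $s_w$ from $u$.

Take distinct $w,w'\in V_u$. Following $s_{w'}$ from $u$ onwards and $s_w$ elsewhere produces $q_w+p_u(q^u_{w'}-q^u_w)$. This distribution is supported in $S_w\cup S_{w'}$. Therefore

$$
q^u_{w'}-q^u_w=\lambda\,(q_{w'}-q_w)\qquad\text{for some }\lambda\ge0 .
$$

By (b), no three of the $q_w$ are collinear. As in [15], it follows that the three pairs within any triple have the same $\lambda$. Hence $\lambda=\lambda_u$ depends only on $u$, provided $|V_u|\ge2$. By (a), $\lambda_u\le4$.

We have $\lambda_u=1$ at the root, and $\lambda_u=0$ at every leaf with $|V_u|\ge2$. At a chance node, $\lambda_u$ is the weighted average over the children. At a demonic node, it passes unchanged to every child $u'$ with $|V_{u'}|\ge2$.

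Run $s_w$, and freeze $\lambda$ at its last value upon entering a node with $V_u=\{w\}$. This gives a martingale in $[0,4]$ that starts at $1$ and ends at $0$ unless it is frozen. So the run ends in a leaf with $V_\pi=\{w\}$ with probability at least $1/4$. Apply Lemma 2 with $W_\pi=V_\pi$ if $|V_\pi|=1$, and $W_\pi=\emptyset$ otherwise. It gives the bound $(\lfloor n/12\rfloor-3)/8$, which is at least $n/100$ for large $n$.

*Part 2.* Choose large integers $n_j$ with $n_{j+1}\ge2n_j$ and $g(4n_j)\le2^{-j}n_j$. Take the tree of Part 1 for $n_j$, and number its outcomes $2n_j+1,\dots,4n_j$. Select the $j$–th tree with probability $p_j=c/n_j$, where $c$ is the normalizing constant. The construction in Theorem 1 turns the resulting tree into a terminating program.

Under every strategy, the expectation of $g$ is at most $c\sum_j2^{-j}<\infty$. By Lemma 3, however, $\tau\ge\sum_jp_jn_j/100=\infty$. By Theorem 1, the program has no PAST equivalent. ∎
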